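# High order time discretization of directionally sparse parabolic control problems, with or without Tikhonov term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed control of a semilinear heat equation on a convex polytope of dimension at most three. The cost promotes a time-independent support and has a Tikhonov parameter $\nu\in[0,1]$; for $\nu=0$ the controls are measures. The nonlinearity is monotone with bounded first and second derivatives, the initial state has a bounded Laplacian, and the target is bounded and Lipschitz in time. We prove that the optimal states are bounded and, for analytic data, analytic in time, uniformly in $\nu$. Under a quadratic growth condition, automatic for linear equations, we estimate the error of discontinuous Galerkin schemes with arbitrary steps and degrees. The constants depend on $\nu$ only through that condition. The temporal error is $O(\tau)$ for the implicit Euler scheme if the target belongs to $H_0^1$ at the final time. For analytic data and $N$ temporal unknowns, it is $O(N^{-r-1})$ for degree $r$ on graded meshes and $O(e^{-b\sqrt N})$ for the $hp$ version. The spatial error is $O(h|\log h|)$; in dimension three this requires a convexity condition or $\nu\ge h^4|\log h|$.

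*Key words and phrases.* Optimal control, semilinear parabolic equations, directional sparsity, measure controls, discontinuous Galerkin methods, error estimates.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded domain with boundary $\Gamma$, let $T>0$, and put $Q=\Omega\times(0,T)$ and $H=L^2(0,T)$. For $\mu>0$ and $0\le\nu\le1$ we consider

$$\text{(P)}\qquad\min_{u\in\mathcal M(\Omega;H)}J(u)=\frac12\|y_u-y_d\|^2+\Lambda(u),\qquad \Lambda(u)=\frac\nu2\|u\|^2+\mu j(u).$$

Here $\|\cdot\|$ is the norm of $L^2(Q)$, $\mathcal M(\Omega;H)$ is the dual of $C_0(\Omega;H)$, and $j(u)=|u|(\Omega)$ is the total variation. If $\nu>0$, only controls in $L^2(Q)$ have finite cost, and for them $j(u)=\|u\|_{L^1(\Omega;L^2(0,T))}$. If $\nu=0$, terms with the factor $\nu$ are omitted. The state $y_u$ solves

$$\partial_ty-\Delta y+a(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Gamma\times(0,T),\qquad y(0)=y_0. \tag{1}$$

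Our aim is to show that the nonsmooth term $j$ does not limit the order of convergence in time, even when the Tikhonov term is removed.

Sparsity terms were proposed in [19] as a means of placing actuators. The functional $j$ comes from [10], and second order conditions for it were studied in [3]. Casas, Mateos and Rösch [4] discretized the semilinear problem, for fixed $\nu>0$, by piecewise constants in time. They proved the order $\sqrt\tau+h$ and asked whether $\tau+h$ holds. In [5] they obtained the latter order for a linear equation and fixed $\nu>0$.

Kunisch, Pieper and Vexler [11] studied the case $\nu=0$ for a linear equation, with more general control and observation regions than ours. In two dimensions they proved the order $\sqrt\tau+h$ for the states, up to logarithms, and observed faster convergence in time. Exponential convergence of $hp$ time stepping for the heat equation itself is due to Schötzau and Schwab [18]; see also [15]. We know of no published estimate for (P) of order higher than one in time.

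Our main result is Theorem 5.4. Under Assumptions 1 and 2 below and a quadratic growth condition, it gives

$$\|\bar y-\bar y_\sigma\|+\sqrt\nu\,\|\bar u-\bar u_\sigma\|\le C\big(h|\log h|+\varepsilon_\tau\big),$$

with the restriction for $n=3$ stated in the abstract. Here $\varepsilon_\tau$ is a temporal projection error of the exact solution. The constant is independent of the time steps and polynomial degrees, and depends on $\nu$ only through the growth condition. For a linear equation it is independent of $\nu$.

Two ideas are needed. The first is a bound, uniform in $\nu$, for the Green potential of the spatial profile of the control. For $\nu=0$ we adapt an argument from the biharmonic obstacle problem [8, 2], used for elliptic measure controls in [16]. For $\nu>0$ we construct a subharmonic auxiliary function in the manner of Payne [14].

The second concerns the consistency error. A comparison of cost values, as in [7, 4, 11], contains a term linear in the projection error of the adjoint state, and so loses a square root. We remove the component of this error parallel to the adjoint state by rescaling the test function at each $x\in\Omega$. The curvature of the norm of $H$ controls the other component.

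Section 2 contains the optimality system, Section 3 the regularity results and Section 4 the growth conditions. The error analysis is in Section 5. The first two of the following assumptions hold throughout. The third is used only where stated.

*Assumption 1.* $\Omega$ is a convex polytope. The function $a\in C^2(\mathbb R)$ satisfies $a(0)=0$, $0\le a'\le L$ and $|a''|\le L$.

*Assumption 2.* $y_0\in H_0^1(\Omega)$, $\Delta y_0\in L^\infty(\Omega)$ and $y_d,\partial_ty_d\in L^\infty(Q)$.

*Assumption 3.* $a$ is real analytic, and so is $y_d:[0,T]\to L^\infty(\Omega)$.

## 2. State equation and first order optimality conditions

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|_H$ for the inner product and norm of $H$. The symbol $(\cdot,\cdot)$ denotes both the inner product of $L^2(Q)$ and the pairing with measures. Set $\|z\|_X=\sup_x|z(x)|_H$. Elliptic regularity and Agmon's inequality give

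$$\|z\|_X\le C\|z\|^{1/4}\|\Delta z\|^{3/4}\le C\|\Delta z\|,\qquad z\in L^2(0,T;H^2\cap H_0^1). \tag{2}$$

Hence we can define $Sf\in L^2(Q)$, for $f\in\mathcal M(\Omega;H)$, by $(Sf,-\partial_tz-\Delta z)=(f,z)$ for all such $z$ with $\partial_tz\in L^2(Q)$ and $z(T)=0$. The state is $y_u=Su+w$, where $\partial_tw-\Delta w+a(Su+w)=0$ with the initial and boundary values of (1).

By (2), $S$ is the adjoint of a compact operator. The direct method therefore gives a global solution $\bar u$ of (P). It satisfies $J(\bar u)\le J(0)$, a bound independent of $\nu$.

Given a control $\bar u$ with state $\bar y$, its adjoint state $\varphi$ vanishes on $\Gamma$ and solves

$$-\partial_t\varphi-\Delta\varphi=g:=\bar y-y_d-a'(\bar y)\varphi,\qquad\varphi(T)=0. \tag{3}$$

We call $\bar u$ *stationary* if $-\varphi\in\partial\Lambda(\bar u)$. Local solutions are stationary, because $\Lambda$ is convex and $u\mapsto y_u$ is Gâteaux differentiable into $L^2(Q)$. As in [4, Theorem 3.3] and [11, Section 2], stationarity means that

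$$\bar u=-m\varphi \tag{4}$$

for a nonnegative measure $m$ on $\Omega$, independent of time, with the following properties.

- If $\nu>0$, then $m$ is the function $\nu^{-1}(1-\mu/|\varphi(x)|_H)^+$.
- If $\nu=0$, then $|\varphi|_H\le\mu$ in $\Omega$, with equality on $\operatorname{supp}m$.

From now on, $\bar u$ is stationary and $J(\bar u)\le J_0$. In particular $\mu^2m(\Omega)\le\mu j(\bar u)\le J_0$. Constants may depend on $\Omega,T,\mu,a,y_0,y_d$ and $J_0$, but not on $\nu$.

## 3. Regularity of the optimal solutions

Let $k_z(x,x')$ be the Dirichlet heat kernel of $\Omega$ and $G_s$ the heat kernel of $\mathbb R^n$. We have $0\le k_s\le G_s$ for $s>0$. By [6, Section 3.4] and Cauchy's formula, there is $c_1\ge1$ such that

$$|k_z(x,x')|+|z\,\partial_zk_z(x,x')|\le CG_{c_1|z|}(x-x'),\qquad|\arg z|\le\pi/8. \tag{5}$$

We denote by $p=\int_0^\infty e^{s\Delta}m\,ds$ the Green potential of $m$.

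**Theorem 3.1.** *There are $C,d_0>0$, independent of $\nu$, such that $|\varphi(x)|_H<\mu/2$ whenever $\operatorname{dist}(x,\Gamma)\le d_0$, and*

$$\|p\|_\infty+\|\bar y\|_\infty+\|\varphi\|_\infty+\|\nabla\varphi\|_\infty+\|\Delta\varphi\|_\infty+\|\partial_t\varphi\|_\infty\le C,$$

$$\|m\|_{H^{-1}(\Omega)}+\|\nabla\bar y\|+\|\partial_t\bar y\|+\|\nabla\partial_t\varphi\|\le C.$$

*If $y_d(T)\in H_0^1(\Omega)$, then also $\|\Delta\partial_t\varphi\|\le C$.*

*Proof. Step I. The adjoint state is Hölder continuous.* Since $a$ is monotone, the comparison principle gives

$$|\bar y(t)|\le\|y_0\|_\infty+\int_0^t\|\varphi(s)\|_\infty e^{(t-s)\Delta}m\,ds,\qquad|\varphi(t)|\le\int_t^Te^{(s-t)\Delta}|\bar y-y_d|(s)\,ds.$$

The norms of $e^{s\Delta}$ from measures to $L^2(\Omega)$, and from $L^2(\Omega)$ to $L^\infty(\Omega)$, are at most $Cs^{-3/4}\in L^{6/5}(0,T)$. We start from $\|\bar y\|\le C$ and apply Young's inequality four times. This bounds, in turn, $\varphi$ in $L^3(L^\infty)$, $\bar y$ in $L^6(L^2)$, $\varphi$ in $L^\infty(Q)$ and $\bar y$ in $L^\infty(L^2)$. These bounds do not depend on $a$.

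By [12, Theorem III.10.1], $\varphi$ is bounded in some $C^\alpha(\bar Q)$. This provides $d_0$.

*Step II. The potential is bounded.* Let $q=\frac12|\varphi|_H^2\in H^2(\Omega)\cap H_0^1(\Omega)$. From (3),

$$\Delta q=|\nabla\varphi|_H^2+\tfrac12\varphi(\cdot,0)^2+\langle\varphi,a'(\bar y)\varphi\rangle-\langle\varphi,\bar y-y_d\rangle\ge-\langle\varphi,\bar y\rangle-C.$$

In $\bar y=e^{t\Delta}y_0-Sa(\bar y)-S(m\varphi)$, the first two terms are bounded by Step I. Hence

$$\Delta q(x)\ge\int_\Omega\int_0^Tk_s(x,x')\Big[\int_s^T\varphi(x,t)\varphi(x',t-s)\,dt\Big]ds\,dm(x')-C.$$

Suppose that $|\varphi(x)|_H>\mu/2$. By Hölder continuity, the bracket is at least $\kappa=\mu^2/8$ when $|x-x'|^2+s$ is below a fixed positive number. For the other values of $(x',s)$ the kernel is bounded, and so is $\int_T^\infty k_s\,ds$. Thus, for some $K>0$,

$$\Delta q\ge\kappa p-K\quad\text{a.e. in }\{|\varphi|_H>\mu/2\}. \tag{6}$$

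If $\nu=0$, then $q$ attains its maximum at every point of $\operatorname{supp}m$. Since $p$ is lower semicontinuous, (6) forces $p\le K/\kappa$ at these points. The maximum principle for Green potentials extends this bound to $\Omega$.

If $\nu>0$, then $m=\Phi'(q)$ for a convex function $\Phi\ge0$ of class $C^{1,1}$ with $\Phi(0)=0$. By (6),

$$\Delta\Big(\frac\kappa2p^2-Kp+\Phi(q)\Big)\ge-(\kappa p-K)m+m\Delta q\ge0.$$

The function in parentheses vanishes on $\Gamma$, so it is nonpositive. Hence $p\le2K/\kappa$.

In both cases $|\bar y|\le C(1+p)\le C$ and $\|m\|_{H^{-1}}^2=\int p\,dm\le C$. For $x'\in\operatorname{supp}m$, the maximum principle gives $G_s(x-x')\le k_s(x,x')+C$. Therefore

$$\sup_{x\in\Omega}\int_0^{T_1}(G_s*m)(x)\,ds\le C(T_1)\quad\text{for every }T_1>0. \tag{7}$$

*Step III. Derivatives.* Write $\delta_sf(t)=f(t+s)-f(t)$. Duhamel's formula gives $|\delta_s\bar y(0)|\le Cs+C\int_0^se^{\lambda\Delta}m\,d\lambda$. The function $\delta_s\bar y$ solves a heat equation with a nonnegative potential and source $-m\,\delta_s\varphi$. Since $p$ is bounded,

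$$|\delta_s\bar y(t)|+|\delta_sg(t)|\le Cs+C\|\delta_s\varphi\|_\infty+C\int_t^{t+s}e^{\lambda\Delta}m\,d\lambda. \tag{8}$$

We insert this, with $\|\delta_s\varphi\|_\infty\le Cs^\alpha$, in

$$\Delta\varphi(t)=(e^{(T-t)\Delta}-I)g(t)+\int_0^{T-t}\Delta e^{s\Delta}\delta_sg(t)\,ds.$$

By (5) and (7), for every $t$,

$$|\Delta\varphi(t)|\le C+C\int_0^T\frac1s\int_t^{t+s}G_{c_1s+\lambda}*m\,d\lambda\,ds\le C+C\int_0^TG_{(c_1+1)s+t}*m\,ds\le C.$$

Then $\partial_t\varphi$ is bounded by (3), and $\nabla\varphi$ is bounded because $\Omega$ is convex.

Returning to (8), we get $|\partial_t\bar y|+|\partial_tg|\le C(1+e^{t\Delta}m)$. The right-hand side is bounded in $L^2(Q)$ and in $L^\infty(0,T;H^{-1})$, as $m$ is bounded in $H^{-1}$. Equation (1) now bounds $\bar y(t)$ in $H_0^1$ for all $t$.

Finally, $\partial_t\varphi$ solves the backward heat equation with source $\partial_tg$ and final value $y_d(T)-\bar y(T)$. The standard energy estimates give the remaining claims. They also show that $\Delta\varphi\in C([0,T];L^2(\Omega))$. ∎

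**Theorem 3.2.** *Let Assumption 3 hold, and set $d(t)=\min\{t,T-t\}$. There are $c,C>0$, independent of $\nu$, with the following property. For each $t\in(0,T)$, the $L^\infty(\Omega)$-valued functions $\bar y$, $\varphi$ and $\Delta\varphi$ extend holomorphically to the disc $|z-t|<c\,d(t)$, where*

$$\|\bar y(z)\|_\infty+\|\varphi(z)\|_\infty\le C,\qquad\|\Delta\varphi(z)\|_\infty\le Cd(t)^{-1/4}.$$

*In particular, $\bar u=-m\varphi$ is analytic in time on $(0,T)$.*

*Proof.* We keep $m$ fixed and use a fixed point argument in complex time. Let $[t_1,t_2]\subset[0,T]$ have length $\ell$, and let $\mathcal R$ be the rhombus $|\arg(z-t_1)|<\theta$, $|\arg(t_2-z)|<\theta$. For bounded Borel functions $y,\phi$ on $\Omega\times\mathcal R$, holomorphic in $z$, define

$$\tilde y(z)=e^{(z-t_1)\Delta}\bar y(t_1)-\int_{t_1}^ze^{(z-s)\Delta}\big[m\phi+a(y)\big](s)\,ds,$$

$$\tilde\phi(z)=e^{(t_2-z)\Delta}\varphi(t_2)+\int_z^{t_2}e^{(s-z)\Delta}\big[y-y_d-a'(y)\phi\big](s)\,ds.$$

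The integrals are taken along segments. By (5) and (7), some $K\ge1$ bounds both the semigroup and the map $\phi\mapsto\int_{t_1}^ze^{(z-s)\Delta}m\phi\,ds$ in the supremum norm. Put

$$R_1=K\|\varphi\|_\infty+1,\qquad R_2=K\|\bar y\|_\infty+KR_1+1.$$

Choose $\epsilon>0$ such that $a$ is holomorphic near $\{|w|\le R_2,\ |\operatorname{Im}w|\le\epsilon\}$. Consider the complete set of pairs with

$$|y|\le R_2,\quad|\operatorname{Im}y|\le\epsilon,\quad|\phi|\le R_1,\quad|\operatorname{Im}\phi|\le\epsilon/(2K).$$

For such pairs, $\tilde y$ and $\tilde\phi$ are holomorphic in $z$ for each $x$, by dominated convergence. Estimate (5) gives $|e^{i\omega}k_{se^{i\omega}}-k_s|\le C\theta G_{c_1s}$ for $|\omega|\le\theta$. Hence

$$|\tilde y|\le R_2-1+C\ell,\qquad|\operatorname{Im}\tilde y|\le\epsilon/2+C(\theta+\ell),$$

$$|\tilde\phi|\le R_1-1+C\ell,\qquad|\operatorname{Im}\tilde\phi|\le C(\theta+\ell).$$

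So the set is invariant if $\theta$ and $\ell$ are small, independently of $\nu$.

The term containing $m$ has Lipschitz constant $K$, and the other integrals have Lipschitz constants $O(\ell)$. For small $\ell$, the map is therefore a contraction in the norm $\|y\|_\infty+4K\|\phi\|_\infty$. The same estimate on the real segment shows that its fixed point extends $(\bar y,\varphi)$. Every $t$ is the centre of a disc of radius $c\,d(t)$ inside one of these rhombi.

On that disc $|\varphi(z)-\varphi(t)|\le C$. On its real diameter $|\varphi(z)-\varphi(t)|\le Cd(t)$, by Theorem 3.1. The two-constants theorem gives the bound $Cd(t)^{3/4}$ after a fixed reduction of $c$. Cauchy's estimate and $\Delta\varphi=-\partial_t\varphi-g$ finish the proof. ∎

## 4. Second order conditions

Define

$$B(u)=\Lambda(u)-\Lambda(\bar u)+(u-\bar u,\varphi),$$

$$R(y)=\tfrac12\|y-\bar y\|^2-\big(\varphi,a(y)-a(\bar y)-a'(\bar y)(y-\bar y)\big).$$

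For any $y\in L^2(Q)$ and any control $u$, equation (3) gives

$$\tfrac12\|y-y_d\|^2+\Lambda(u)-J(\bar u)=B(u)+R(y)+r(u,y), \tag{9}$$

$$r(u,y)=(y-\bar y,-\partial_t\varphi-\Delta\varphi)+(a(y)-a(\bar y),\varphi)-(u-\bar u,\varphi).$$

The residual $r(u,y_u)$ is zero. Since $\varphi$ and $a''$ are bounded,

$$|R(y_1)-R(y_2)|\le C\|y_1-y_2\|\big(\|y_1-\bar y\|+\|y_2-\bar y\|\big). \tag{10}$$

We use the following conditions, with $\delta,\rho>0$.

**(G)** $J(u)\ge J(\bar u)+\delta\|y_u-\bar y\|^2$ whenever $\|y_u-\bar y\|^2+\nu\|u-\bar u\|^2\le\rho^2$.

**(C)** $\|a''\|_\infty\|\varphi\|_\infty\le1-2\delta$.

For fixed $\nu>0$, (G) follows from the no-gap second order sufficient condition, by [4, Theorem 4.2]. The convexity condition (C) is of the type introduced in [1]. It gives $R(y)\ge\delta\|y-\bar y\|^2$, hence (G) with $\rho=\infty$.

For a linear equation, (C) holds with $\delta=1/2$. By Step I of Theorem 3.1, it also holds for all $\nu\in[0,1]$, with a common $\delta$, if $\|a''\|_\infty$ is small enough.

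Next we quantify the curvature of $j$. Fix a smooth function $\vartheta$ with $\vartheta(s)=1/s$ for $s\ge\mu^2/4$, and put $\Theta=\vartheta(|\varphi|_H^2)\varphi$. By Theorem 3.1, $\Theta$, $\nabla\Theta$, $\Delta\Theta$ and $\partial_t\Theta$ are bounded. For $\xi\in C_0(\Omega;H)$ we write

$$\xi=\beta_\xi\varphi+\xi^\perp,\qquad\beta_\xi(x)=\langle\xi(x),\Theta(x)\rangle. \tag{11}$$

Then $\|\xi^\perp\|_X\le C\|\xi\|_X$, and $\langle\xi^\perp,\varphi\rangle=0$ on $\Omega_0=\{|\varphi|_H\ge\mu/2\}$.

**Lemma 4.1.** *Every control $u$ of finite cost satisfies*

$$\frac\nu2\|u-\bar u\|^2+\frac\mu2|u|(\Omega\setminus\Omega_0)\le B(u),\qquad|(u,\xi^\perp)|\le C\big(j(u)B(u)\big)^{1/2}\|\xi\|_X.$$

*Proof.* Let $\psi=\varphi+\nu\bar u$. It is a nonnegative multiple of $\varphi$, with $|\psi|_H=\min\{|\varphi|_H,\mu\}$ and $(\bar u,\psi)=-\mu j(\bar u)$. If $u=u'|u|$ is the polar decomposition, then

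$$B(u)=\frac\nu2\|u-\bar u\|^2+\int_\Omega\big(\mu+\langle\psi,u'\rangle\big)\,d|u|. \tag{12}$$

Outside $\Omega_0$ the integrand is at least $\mu/2$. In $\Omega_0$ it is at least $\mu(1-|\cos\omega|)\ge\frac\mu2\sin^2\omega$, where $\omega$ is the angle between $u'$ and $\varphi$. In both cases

$$\langle u',\xi^\perp\rangle^2\le\frac2\mu\big(\mu+\langle\psi,u'\rangle\big)\|\xi^\perp\|_X^2.$$

We conclude with the Cauchy–Schwarz inequality. ∎

## 5. Numerical approximation

Take a quasi-uniform family of triangulations of $\Omega$ with mesh size $h$. Let $Y_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions and $U_h$ the piecewise constants. We use the $L^2$ projection $P_h$ and the Ritz projection $R_h$ onto $Y_h$, the discrete Laplacian $\Delta_h$, and the elementwise mean $\pi_h$. To apply $\pi_h$ to measures, we regard the elements as a Borel partition of $\Omega$. Throughout, $h$ is small compared with $d_0$.

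Take any partition $0=t_0<\dots<t_M=T$, with largest step $\tau$, and any degrees $r_k\ge0$. Let $\mathcal P\subset H$ consist of the functions that are polynomials of degree at most $r_k$ on $I_k=(t_{k-1},t_k)$. Let $N=\dim\mathcal P$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. Set $\mathcal Y_\sigma=Y_h\otimes\mathcal P$ and $\mathcal U_\sigma=U_h\otimes\mathcal P$. With the convention $y(0-)=0$, define

$$D(y,z)=\sum_{k=1}^M\Big[\int_{I_k}(\partial_ty,z)_\Omega\,dt+\big(y(t_{k-1}+)-y(t_{k-1}-),z(t_{k-1}+)\big)_\Omega\Big]$$

and $A(y,z)=D(y,z)+(\nabla y,\nabla z)$. We have $D(Vz,z)\ge0$ for every symmetric nonnegative operator $V$ acting in space. By monotonicity, each control has a unique discrete state $y_\sigma(u)\in\mathcal Y_\sigma$ with

$$A(y_\sigma(u),z)+(a(y_\sigma(u)),z)=(u,z)+(y_0,z(0+))_\Omega\quad\forall z\in\mathcal Y_\sigma. \tag{13}$$

The discrete problem is

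$$(\mathrm P_\sigma)\qquad\min_{u\in\mathcal U_\sigma}J_\sigma(u)=\tfrac12\|y_\sigma(u)-y_d\|^2+\Lambda(u).$$

For $r_k=0$ and $\nu>0$ this is the scheme of [4]. The constants below do not depend on the steps or the degrees.

### 5.1. Auxiliary estimates

Let $\pi^+f\in\mathcal P$ match $f$ at the left endpoint of each $I_k$ and have the same moments there up to degree $r_k-1$. Define $\pi^-f$ in the same way with right endpoints. For $f\in H^1(0,T;L^2(\Omega))$ and $z\in L^2(\Omega)\otimes\mathcal P$, integration by parts gives

$$D(\pi^-f,z)=(\partial_tf,z)+(f(0),z(0+))_\Omega,\qquad D(z,\pi^+f)=-(z,\partial_tf)\ \text{ if }f(T)=0. \tag{14}$$

Uniformly in the degree,

$$\|\pi^\pm f\|_{L^2(I_k)}\le C|I_k|^{1/2}\sup_{\bar I_k}|f|,\qquad|f-\pi^\pm f|_H\le C\tau|\partial_tf|_H. \tag{15}$$

Indeed, $\pi^\pm f-\Pi f$ is the endpoint value of $f-\Pi f$ times a Legendre polynomial of norm $(|I_k|/(2r_k+1))^{1/2}$. The Lebesgue constant of $\Pi$ at an endpoint is $O(\sqrt{r_k+1})$ by [9]. This proves the first bound, and the second follows by subtracting a constant on each interval.

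If $z\in H_0^1(\Omega)$ and $\|\Delta z\|_\infty\le1$, then

$$\|z-R_hz\|_{L^\infty(\Omega)}\le Ch^{1/2},\qquad\|z-R_hz\|_{L^\infty(\Omega_0)}\le Ch^2|\log h|^2. \tag{16}$$

The first bound follows from the $L^2$ estimate and an inverse inequality. The second is the interior estimate of [17], combined with the interior bound $\|z\|_{W^{2,s}}\le Cs$ for $s=|\log h|$.

We measure the temporal resolution and the error by

$$\varepsilon_\tau=\|\bar y-\pi^-\bar y\|+\|\Delta\varphi-\pi^+\Delta\varphi\|,\qquad e(u)=\|y_\sigma(u)-\bar y\|+B(u)^{1/2}.$$

Put $\eta=\varphi-\pi^+\varphi$. By (2) and (15), $\|\eta\|_X\le C\varepsilon_\tau\le C$.

Two stability estimates will be used. Let $\tilde y_\sigma(u)$ solve (13) with $a(y_u)$ in place of $a(y_\sigma(u))$, and put $E(u)=y_u-\tilde y_\sigma(u)$. Then

$$\|y_u-y_\sigma(u)\|\le C\|E(u)\|, \tag{17}$$

$$\|y_\sigma(u_1)-y_\sigma(u_2)\|\le C\sup\{(u_1-u_2,z):z\in\mathcal Y_\sigma,\ \|\Delta_hz\|\le1\}. \tag{18}$$

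For (17), test the difference of the two discrete equations with $y_\sigma(u)-\tilde y_\sigma(u)$ and use $0\le a'\le L$. For (18), use the dual problem $A(w,z)+(cw,z)=(f,w)$, where $0\le c\le L$ is a difference quotient of $a$. Testing it with $w=z$ and then with $w=-\Delta_hz$ gives $\|\Delta_hz\|\le C\|f\|$.

**Lemma 5.1.** *The control $\hat u=\Pi\pi_h\bar u$ satisfies $\Lambda(\hat u)\le\Lambda(\bar u)$, and*

$$\|E(\bar u)\|+e(\hat u)\le C(h+\varepsilon_\tau).$$

*Proof.* Neither projection increases $j$ or the $L^2(Q)$ norm, which gives the first claim.

By (14), $w=\tilde y_\sigma(\bar u)-\pi^-P_h\bar y$ satisfies $A(w,z)=(R_h\bar y-\pi^-\bar y,-\Delta_hz)$. Taking $z=(-\Delta_h)^{-1}w$ and using $\|\nabla\bar y\|\le C$, we obtain the bound for $E(\bar u)$.

Let $z\in\mathcal Y_\sigma$. By (4) and quasi-uniformity,

$$|(\hat u-\bar u,z)|=|(\bar u,\pi_hz-z)|\le Ch^{-n}\int_{|\chi|\le h}\int_0^T\!\!\int_\Omega|z(x+\chi,t)-z(x,t)|\,dm(x)\,dt\,d\chi.$$

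At each time, $z=R_hZ$ with $Z=\Delta^{-1}\Delta_hz\in H^2(\Omega)$. Comparing $z$ with $Z$, we see that $z(\cdot+\chi)-z$ has $H^1$ norm at most $Ch\|\Delta_hz\|_{L^2(\Omega)}$ on $\{\operatorname{dist}(\cdot,\Gamma)>d_0/2\}$. Since $m$ is bounded in $H^{-1}$, the last display is at most $Ch\|\Delta_hz\|$. Now (17) and (18) bound $\|y_\sigma(\hat u)-\bar y\|$.

It remains to estimate

$$B(\hat u)\le(\hat u-\bar u,\varphi)=\int_\Omega\langle\varphi,\varphi-\pi_h\varphi\rangle\,dm+\int_\Omega\langle(I-\Pi)\varphi,\pi_h(I-\Pi)\varphi\rangle\,dm.$$

The second integral is at most $m(\Omega)\|\eta\|_X^2\le C\varepsilon_\tau^2$.

For the first, let $\omega$ be the symmetrization in $(x,x')$ of the measure $\langle\varphi(x),\varphi(x)-\varphi(x')\rangle\,dm(x)\,dx'$. This measure $\omega$ is nonnegative. For $\nu=0$ this holds because $|\varphi|_H$ is maximal on $\operatorname{supp}m$. For $\nu>0$ it holds because $\phi\mapsto(1-\mu/|\phi|_H)^+\phi$ is monotone on $H$. Summing over the elements $K$, the first integral equals

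$$\sum_K\frac{\omega(K\times K)}{|K|}\le Ch^{-n}\omega(\{|x-x'|\le h\})=Ch^{-n}\int_\Omega\Big\langle\varphi(x),\int_{|\chi|\le h}\big(\varphi(x)-\varphi(x+\chi)\big)d\chi\Big\rangle dm(x).$$

By the mean value formula, this is at most $Ch^2\|\Delta\varphi\|_\infty$. ∎

The next lemma avoids the loss of the square root. Write $r_\sigma(u)=r(u,y_\sigma(u))$ and $\varepsilon=h|\log h|+\varepsilon_\tau$.

**Lemma 5.2.** *Let $u_1,u_2\in\mathcal U_\sigma$ satisfy $j(u_i)\le j_0$, and let $e=e(u_1)+e(u_2)$. Then, with $C$ depending also on $j_0$,*

$$|r_\sigma(u_1)-r_\sigma(u_2)|\le C\big(\varepsilon^2+\varepsilon e+h^{1/2}e^2\big).$$

*Proof.* Let $\beta=\beta_\eta$ be given by (11). The functions $\eta,\nabla\eta,\Delta\eta$ are $O(\varepsilon_\tau)$ in $L^2(Q)$. By (15) and Theorem 3.1, they are also bounded in $L^\infty(\Omega;H)$. The product rule gives

$$\|\beta\|_\infty+\|\nabla\beta\|_{L^2(\Omega)}+\|\Delta\beta\|_{L^2(\Omega)}\le C\varepsilon_\tau,\qquad\|\nabla\beta\|_\infty+\|\Delta\beta\|_\infty\le C. \tag{19}$$

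We use the rescaled adjoint state $\zeta=(1+\beta)\varphi$ and the test function $\hat\zeta=\pi^+R_h\zeta$. Since $\beta$ does not depend on time,

$$\varphi-\hat\zeta=\eta^\perp+\beta\eta+(I-R_h)\pi^+\zeta. \tag{20}$$

Let $y_i=y_\sigma(u_i)$ and $w=y_1-y_2$. By (14), $A(w,\hat\zeta)=-(w,R_h\partial_t\zeta+\pi^+\Delta\zeta)$. Subtracting the two equations (13) therefore yields

$$\begin{aligned}r_\sigma(u_1)-r_\sigma(u_2)={}&(w,R_h\partial_t\zeta-\partial_t\varphi)+(w,\pi^+\Delta\zeta-\Delta\varphi)\\&+(a(y_1)-a(y_2),\varphi-\hat\zeta)-(u_1-u_2,\varphi-\hat\zeta).\end{aligned}$$

Theorem 3.1, (15) and (19) give

$$\|R_h\partial_t\zeta-\partial_t\varphi\|\le Ch\|\nabla\partial_t\varphi\|+C\|\nabla(\beta\partial_t\varphi)\|\le C\varepsilon,$$

$$\|\pi^+\Delta\zeta-\Delta\varphi\|\le\|\Delta\eta\|+\|\Delta(\beta\pi^+\varphi)\|\le C\varepsilon.$$

Also $\|\varphi-\hat\zeta\|\le C\varepsilon$ by (20). So the first three terms are bounded by $C\varepsilon e$.

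In the last term we insert (20). Lemma 4.1 and (19) give

$$|(u_i,\eta^\perp)|\le C\varepsilon e,\qquad|(u_i,\beta\eta)|\le C\varepsilon^2.$$

By (15) and (19), $\Delta\pi^+\zeta$ is bounded in $L^\infty(\Omega;H)$. We can thus apply (16) to $\langle\pi^+\zeta,f\rangle$ for every unit vector $f\in H$. With Lemma 4.1,

$$|(u_i,(I-R_h)\pi^+\zeta)|\le Ch^2|\log h|^2j(u_i)+Ch^{1/2}|u_i|(\Omega\setminus\Omega_0)\le C\varepsilon^2+Ch^{1/2}e^2.\qquad∎$$

Condition (G) concerns exact states. To use it, we compare the exact and discrete states of a control whose regularity in time is unknown.

**Lemma 5.3.** *Let $u\in\mathcal U_\sigma$ satisfy $j(u)\le j_0$. Then, with $C$ depending also on $j_0$,*

$$\|y_u-y_\sigma(u)\|\le C(h+\varepsilon_\tau)+C(\tau^{1/4}+h^2)\big(\|y_u-\bar y\|+B(u)^{1/2}\big)+Ch^{2-n/2}.$$

*If $\nu>0$, the last term can be replaced by $Ch^2\nu^{-1/2}B(u)^{1/2}$.*

*Proof.* By (17) and Lemma 5.1, it suffices to estimate $E(u)-E(\bar u)$. Put $v=u-\bar u-a(y_u)+a(\bar y)$, so that $Sv=y_u-\bar y$.

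Let $\|f\|=1$, and let $z$ solve the backward heat equation with source $f$ and $z(T)=0$. Let $z_\tau\in H_0^1(\Omega)\otimes\mathcal P$ and $z_\sigma\in\mathcal Y_\sigma$ solve $A(w,\cdot)=(f,w)$ in the respective spaces. With $\xi=z-z_\tau$,

$$(E(u)-E(\bar u),f)=(v,\xi)+(v,z_\tau-z_\sigma). \tag{21}$$

Testing with $-\Delta z_\tau$ gives $\|\Delta z_\tau\|\le1$. We test the two error equations with $(-\Delta)^{-1}(\pi^+z-z_\tau)$ and $(-\Delta_h)^{-1}(P_hz_\tau-z_\sigma)$, respectively, and obtain

$$\|\pi^+z-z_\tau\|\le\|\pi^+z-z\|\le C\tau,\qquad\|P_hz_\tau-z_\sigma\|\le\|P_hz_\tau-R_hz_\tau\|\le Ch^2.$$

Thus $\|z_\tau-z_\sigma\|\le Ch^2$. Interpolation and an inverse inequality give $\|z_\tau-z_\sigma\|_X\le Ch^{2-n/2}$. Together with Lemma 4.1, these bound the second term of (21) in either of the stated forms.

For the first term, note that $\|\xi\|\le C\tau$ and $\|\Delta\xi\|\le C$. Hence $\|\nabla\xi\|\le C\tau^{1/2}$, and $\|\xi\|_X\le C\tau^{1/4}$ by (2). We split $\xi$ by (11). Since $(\bar u,\xi^\perp)=0$, Lemma 4.1 gives

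$$|(v,\xi^\perp)|\le C\tau^{1/4}\big(B(u)^{1/2}+\|y_u-\bar y\|\big).$$

For the parallel part,

$$|(v,\beta_\xi\varphi)|=|(Sv,(\partial_t+\Delta)(\beta_\xi\varphi))|\le C\|y_u-\bar y\|\,\|\Delta\beta_\xi\|_{L^2(\Omega)}.$$

By the product rule, it remains to show that $\|\langle\Delta\xi,\Theta\rangle\|_{L^2(\Omega)}\le C\tau^{1/2}$.

Let $w\in H^1(0,T;L^2(\Omega))$ with $w(0)=0$. Test the equation of $z$ with $w$ and that of $z_\tau$ with $\pi^-w$. By (14),

$$(\Delta\xi,w)=(\xi,\partial_tw)-(f+\Delta z_\tau,w-\pi^-w),$$

so $|(\Delta\xi,w)|\le C\tau\|\partial_tw\|$. Given a unit vector $\chi\in L^2(\Omega)$, take $w=\min\{1,t/\tau\}\chi\Theta$. Then $\|\partial_tw\|\le C\tau^{-1/2}$ and $\|\chi\Theta-w\|\le C\tau^{1/2}$. Therefore $|(\Delta\xi,\chi\Theta)|\le C\tau^{1/2}$. ∎

### 5.2. Error estimates

**Theorem 5.4.** *Let Assumptions 1 and 2 hold, let $\nu\in[0,1]$, and let $\bar u$ be a stationary control with $J(\bar u)\le J_0$ that satisfies (G). There are $C,h_0,\tau_0>0$, depending on $\delta$ and $\rho$ but not otherwise on $\nu$, and not on the steps or degrees, with the following properties. Suppose that $h\le h_0$ and $\tau+\varepsilon_\tau\le\tau_0$.*

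1. *If (C) holds, every global solution $\bar u_\sigma$ of $(\mathrm P_\sigma)$, with state $\bar y_\sigma$, satisfies*
$$\|\bar y-\bar y_\sigma\|+\sqrt\nu\,\|\bar u-\bar u_\sigma\|+B(\bar u_\sigma)^{1/2}\le C\big(h|\log h|+\varepsilon_\tau\big). \tag{22}$$
2. *If $n\le2$ or $\nu\ge h^4|\log h|$, then $(\mathrm P_\sigma)$ has a local solution satisfying (22).*
3. *In all cases, $(\mathrm P_\sigma)$ has a local solution satisfying (22) with $h^{1/2}$ in place of $h|\log h|$.*

*Proof.* By Lemma 4.1, it is enough to bound $e(\bar u_\sigma)$. Let $u\in\mathcal U_\sigma$ satisfy $J_\sigma(u)\le J_\sigma(\hat u)$, and write $y=y_\sigma(u)$ and $e=e(u)$. Lemma 5.1 bounds $J_\sigma(\hat u)$, and hence $j(u)$. We subtract the identities (9) for the discrete pairs of $u$ and $\hat u$. By (10) and Lemmas 5.1 and 5.2,

$$B(u)+R(y)\le C\big(\varepsilon^2+\varepsilon e+h^{1/2}e^2\big). \tag{23}$$

Under (C), the left-hand side is at least $ce^2$. Thus $e\le C\varepsilon$ for small $h$, which proves 1.

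For 2 and 3, suppose also that $e\le\rho_1$, with $\rho_1$ to be chosen. In case 3, redefine $\varepsilon=h^{1/2}+\varepsilon_\tau$. Put $\gamma=\tau^{1/4}+|\log h|^{-1/2}$. For small $\gamma$, Lemma 5.3 and the triangle inequality give

$$\|y_u-y\|\le C(\varepsilon+\gamma e). \tag{24}$$

So $u$ lies in the neighbourhood of (G) if $\rho_1,h_0,\tau_0$ are small. Then $B(u)+R(y_u)\ge\delta\|y_u-\bar y\|^2$. Since $|R(y_u)|\le C\|y_u-\bar y\|^2$, this implies

$$B(u)+R(y_u)\ge c\big(B(u)+\|y_u-\bar y\|^2\big).$$

We combine this with (10), (23) and (24) to get

$$e^2\le C\big(\varepsilon^2+\varepsilon e+(\gamma+h^{1/2})e^2\big).$$

Hence $e\le C\varepsilon$ for small $h_0$ and $\tau_0$.

Now minimize the coercive function $J_\sigma$ over the closed set $\{u\in\mathcal U_\sigma:e(u)\le\rho_1\}$. For small $\varepsilon$ this set contains $\hat u$, and a minimizer satisfies $e\le C\varepsilon<\rho_1$. It is therefore a local solution of $(\mathrm P_\sigma)$. ∎

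**Corollary 5.5.** *In Theorem 5.4, $\varepsilon_\tau$ obeys the following bounds, with $C,b>0$ independent of $\nu$.*

1. *If $y_d(T)\in H_0^1(\Omega)$, then $\varepsilon_\tau\le C\tau$ for all partitions and degrees.*
2. *Let Assumption 3 hold, let $r_k=r$, and fix $\lambda>4(r+1)$. Use the nodes $\frac T2(k/\ell)^\lambda$, $0\le k\le\ell$, and their reflections about $T/2$. Then $\varepsilon_\tau\le CN^{-r-1}$, with $C$ depending on $r$ and $\lambda$.*
3. *Let Assumption 3 hold. Fix a uniform partition with at least two intervals and step at most $\tau_0/2$. Bisect its first and last intervals $\ell$ times towards $0$ and $T$, and use degree $\ell$ everywhere. Then $\varepsilon_\tau\le Ce^{-b\sqrt N}$, with constants depending on the initial partition.*

*Proof.* The first claim follows from (15) and Theorem 3.1.

The functions $\bar y$ and $\Delta\varphi$ are bounded. By (15), an interval $I$ touching $0$ or $T$ contributes at most $C|I|$ to $\varepsilon_\tau^2$. On the other intervals, (15) reduces the estimate to uniform polynomial approximation, and we use Theorem 3.2.

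In case 2, $|I_k|\le Ct_{k-1}/k$ for $2\le k\le\ell$. Cauchy's estimates and Taylor's formula give

$$\varepsilon_\tau^2\le C\ell^{-\lambda}+C\sum_{k=2}^\ell|I_k|\,t_k^{-1/2}k^{-2r-2}\le C\ell^{-\lambda}+C\ell^{-\lambda/2}\sum_{k=2}^\ell k^{\lambda/2-2r-3}\le C\ell^{-2r-2}.$$

In case 3, the length of each interior interval is at most its distance to $\{0,T\}$. Bernstein's theorem on the approximation of holomorphic functions gives

$$\varepsilon_\tau^2\le C2^{-\ell}+Ce^{-c\ell}\int_0^Td(t)^{-1/2}\,dt.$$

Since $N\le C\ell^2$, the claim follows. ∎

**Remark 1.** The term $B(\bar u_\sigma)$ in (22) gives information on the controls also for $\nu=0$. By (12), the total variation of $\bar u_\sigma$ on $\{|\varphi|_H\le\mu-s\}$ is at most $C\varepsilon^2/s$. Moreover, its normalized time signals $\bar u_\sigma'$ satisfy

$$\int_\Omega|\bar u_\sigma'+\psi/\mu|_H^2\,d|\bar u_\sigma|\le C\varepsilon^2.$$

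**Remark 2.** For fixed $\nu>0$, monotone analytic nonlinearities of arbitrary growth can be treated by truncation. Let a bounded stationary control satisfy the second order condition of [4, Theorem 4.2]. The proof of Theorem 3.2 uses analyticity of $a$ only near $[-R_2,R_2]$, and $R_2$ is determined by $\bar y$, $\varphi$ and $m$. Modify $a$ outside a larger interval so that Assumption 1 holds. This preserves stationarity and the second order condition. Theorem 5.4 and Corollary 5.5 then apply to the scheme with the modified nonlinearity, with constants that may depend on $\nu$.

We finish by showing that no choice of temporal space improves the exponent $\sqrt N$ for the states. The obstruction is already present without control. The choice of frequencies below is Newman's [13].

**Proposition 5.6.** *There are data satisfying Assumptions 1–3 and (C) such that, for all $\nu\in[0,1]$, all large $N$ and every $N$-dimensional space $\mathcal P\subset H$,*

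$$\inf_{y\in L^2(\Omega)\otimes\mathcal P}\|\bar y-y\|\ge e^{-C\sqrt N}.$$

*Proof.* Take $\Omega=(0,\pi)$, $a=0$, $y_d=0$ and $y_0=\sum_kk^{-4}\sin kx$. For $\mu$ large, $\bar u=0$ and $\bar y=\sum_kk^{-4}e^{-k^2t}\sin kx$.

For $0\le i\le N$, let $k_i=\lceil Ne^{i/\sqrt N}\rceil$ and $f_i(t)=\sqrt2k_ie^{-k_i^2t}$. For large $N$ we have $k_{i+1}^2/k_i^2\ge e^{1/\sqrt N}$. By Müntz's formula, the distance in $L^2(0,\infty)$ from $f_i$ to the span of the others is

$$\prod_{l\ne i}\frac{|k_i^2-k_l^2|}{k_i^2+k_l^2}\ge\prod_{l\ge1}\tanh^2\frac{l}{2\sqrt N}\ge e^{-C\sqrt N}.$$

Choose $f=\sum_ic_if_i$ orthogonal to $\mathcal P$ in $H$, with $\max|c_i|=1$. Then $|f|_H\ge e^{-C\sqrt N}-(N+1)e^{-N^2T}$.

We have $f=\int_\Omega\bar yw\,dx$, where $w=\frac{2\sqrt2}\pi\sum_ic_ik_i^5\sin k_ix$ has $L^2(\Omega)$ norm at most $e^{C\sqrt N}$. If $y\in L^2(\Omega)\otimes\mathcal P$, then $\int_\Omega yw\,dx\in\mathcal P$. Hence $|f|_H\le\|w\|_{L^2(\Omega)}\|\bar y-y\|$, which proves the claim. ∎
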